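# Error Bounds of Level-Bounded Convex Functions: A Complete Description and Sharp Integral Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ be a closed convex function on a Banach space of dimension $1\le n\le\infty$, with $\inf f\le0$ and $[f\le1]$ bounded, and let $K_f(t)$ be its best global error bound at level $t$. We prove that the functions on $(0,1)$ which occur as $K_f$ are exactly the nonnegative, nonincreasing, right-continuous elements of the Lorentz space $L^{1,(n+1)/2}$. The Lorentz norm gives the radius of $[f\le1]$ needed for a realization, up to a factor independent of the space and its dimension. This determines the worst case of Ioffe's integral error estimate for such functions. It also gives a sharp integrated Robinson–Ursescu estimate for mappings with compact convex graph between finite dimensional spaces. Finally, for $N$ linear inequalities in $\ell_\infty^n$, with $[f\le1]$ in a unit ball and with $n$ and $N/n$ large, the greatest possible mean of $K_f$ is $(N/n)^{\Theta(n)}$.

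**Key words:** Global error bound • Hoffman constant • Lorentz space • Metric regularity • Robinson–Ursescu theorem

**Mathematics Subject Classifications:** Primary 52A41, 49J53; Secondary 46B07, 90C31.

## 1 Introduction

Two estimates from Ioffe's chapter [9] are the starting point of this paper. The first is the quantitative Robinson–Ursescu theorem of [9, Sect. 19.4.1]. Its counterpart for one convex function $f$, with $\inf f\le0$ and $[f\le1]$ in a ball of radius $R$, is Robinson's estimate [13] of the best global error bound at level $t$:
$$K_f(t)\le 2R/t,\qquad 0<t<1.\tag{1}$$
The second is [9, Proposition 19.11], which for convex functions takes the form
$$\sup_{x\in[f\le1]}d(x,[f\le\alpha])\le\int_\alpha^1K_f(t)\,dt.\tag{2}$$

At any single level, (1) is sharp up to a constant, even on the line. Integrating it bounds the right side of (2) by $2R\log(1/\alpha)$, whereas the left side never exceeds $2R$. Bolte, Daniilidis, Ley and Mazet [4] showed that the integral can indeed be unbounded, already in the plane. To my knowledge, neither its possible growth nor the class of possible functions $K_f$ has been determined.

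Our main result is that in dimension $n<\infty$ the only restriction on $K_f$, besides monotonicity and right continuity, is
$$\int_0^1\big(tK_f(t)\big)^{(n+1)/2}\,\frac{dt}{t}<\infty .$$
Every function that meets these restrictions is realized exactly, at all levels in $(0,1)$. In infinite dimensions the condition becomes boundedness of $tK_f(t)$. The estimates in both directions have absolute constants, valid for all norms and dimensions. In particular, for $\alpha\le1/e$ the worst case of the integral in (2) has order $R(\log(1/\alpha))^{(n-1)/(n+1)}$.

Section 2 collects the facts we need. Section 3 proves the main result and shows that, in finite dimensions, $C^\infty$ smoothness gives no better integrability. Section 4 treats mappings with compact convex graph between finite dimensional spaces. In Section 5 we construct systems of $O(n)$ linear inequalities in $\ell_\infty^n$, with $R=1$, for which the mean of $K_f$ is exponential in $n$. Earlier work is discussed in the comments closing these three sections.

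**Notation.** $X$ is a real Banach space with closed unit ball $B$ and dimension $1\le n\le\infty$. Throughout,
$$p=(n+1)/2 .$$
We write $[f\le t]=\{x:f(x)\le t\}$ and $\operatorname{ex}(P,Q)=\sup_{x\in P}d(x,Q)$. The number $K_f(t)$ is the least $K\ge0$ such that
$$d(x,[f\le t])\le K(f(x)-t)^+\qquad\text{for all }x\in\operatorname{dom}f .$$
For a positively homogeneous function $g$ on $X^*$, put $\|g\|=\sup_{\|x^*\|\le1}|g(x^*)|$. Lebesgue measure on the line is denoted by $\operatorname{mes}$.

## 2 Preliminaries

### 2.1 Some Facts from Convex Analysis

The support functions of nonempty bounded closed convex subsets of $X$ form a convex cone $\mathcal S$. If $Q\subset P$ are two such sets, the separation theorem gives $\operatorname{ex}(P,Q)=\|h_P-h_Q\|$ for their support functions.

Our standing assumption is the following.

**(A)** $f$ is a proper closed convex function, $\inf f\le0$, and $[f\le1]$ lies in a ball of radius $R$.

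For $t>0$ let $S_t=[f\le t]$, and let $h_t$ be its support function. By a *profile* we mean a nonincreasing right-continuous function $K:(0,1)\to[0,\infty)$.

**Lemma 1.** *Under* (A),
$$K_f(t)=\sup_{\|x^*\|\le1}\partial_t^+h_t(x^*),\tag{3}$$
*where $\partial_t^+$ is the right derivative. The restriction of $K_f$ to $(0,1)$ is a profile, and for $0<t<s$*
$$(s-t)K_f(s)\le\operatorname{ex}(S_s,S_t)\le\int_t^sK_f(\tau)\,d\tau .\tag{4}$$

*Proof.* Convexity of $f$ makes $t\mapsto h_t(x^*)$ concave. This function is nondecreasing and finite on $(0,1]$, hence finite on $(0,\infty)$. By definition,
$$K_f(t)=\sup_{s>t}\frac{\operatorname{ex}(S_s,S_t)}{s-t}=\sup_{\|x^*\|\le1}\ \sup_{s>t}\frac{h_s(x^*)-h_t(x^*)}{s-t},$$
which is (3). The right derivative of a concave function is nonincreasing and right-continuous, and this pair of properties passes to suprema. Integrating the derivatives gives (4), and (4) shows that $K_f$ is finite. ■

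The Lorentz norm of a profile is
$$\|K\|_{1,p}=\Big(\int_0^1(tK(t))^p\frac{dt}t\Big)^{1/p},\qquad \|K\|_{1,\infty}=\sup_t\,tK(t).$$
For $p<\infty$, integrating $p(t\lambda)^{p-1}$ over $\{(t,\lambda):0<\lambda<K(t)\}$ in both orders gives
$$\|K\|_{1,p}^p=\int_0^\infty\big(\lambda\operatorname{mes}\{K>\lambda\}\big)^p\frac{d\lambda}\lambda .\tag{5}$$
Put $b_j=2^{-j}$. Since $tK(t)\ge b_jK(b_{j+1})/4$ on $[b_{j+2},b_{j+1}]$ and $4/\log2<6$, we also have
$$\big\|\big(b_jK(b_{j+1})\big)_{j\ge0}\big\|_{\ell_p}\le6\|K\|_{1,p}.\tag{6}$$

### 2.2 A Fact from the Geometry of Normed Spaces

The following theorem makes our constants independent of the space.

**Theorem 2 (Milman [10]; see [12, Chap. 7]).** *There is an absolute constant $b\ge1$ such that every normed space of dimension $n<\infty$ has an inner product with the following property. Let $D$ be the Euclidean unit ball, and identify the dual unit ball with the polar $B^\circ$. Then each of $B,B^\circ$ can be covered by at most $b^n$ translates of $D$, and $D$ can be covered by at most $b^n$ translates of either of them.*

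Write $|\cdot|$ for the Euclidean norm and $V_k$ for the volume of the $k$-dimensional Euclidean unit ball, with $V_0=1$. Comparing the ball with a double cone and a cylinder gives $2V_{n-1}/n\le V_n\le2V_{n-1}$. With $M=3b^2$ we have
$$\operatorname{vol}(B+B^\circ+D)\le M^nV_n,\qquad \operatorname{vol}(B\cap B^\circ)\ge M^{-n}V_n.\tag{7}$$
Indeed, the first set is covered by at most $b^{2n}$ translates of $3D$. Also, $D$ is covered by at most $b^{2n}$ sets $(x+B)\cap(y+B^\circ)$, each of which lies in a translate of $2(B\cap B^\circ)$.

## 3 Global Error Bounds

In this section we prove the main result.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds in every Banach space of dimension $1\le n\le\infty$.*

(a) *If $f$ satisfies* (A), *then $K_f$ is a profile and $\|K_f\|_{1,p}\le CR$.*

(b) *If $K$ is a profile with $\|K\|_{1,p}<\infty$, then there is a closed convex $f$ such that*
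$$\min f=0,\qquad [f\le1]\subset C\|K\|_{1,p}B,\qquad K_f(t)=K(t)\ \text{ for all }t\in(0,1).$$
*If $\inf K>0$, then $f$ can be taken Lipschitz on $X$.*

### 3.1 Nested Convex Sets

We first solve a discrete version of the problem.

**Lemma 4.** (a) *If $B\supset Q_0\supset Q_1\supset\cdots$ are nonempty closed convex sets and $\delta_j=\operatorname{ex}(Q_j,Q_{j+1})$, then $\|\delta\|_{\ell_p}\le512M^8$.*

(b) *If $\delta_j\ge0$ and $\|\delta\|_{\ell_p}\le1/(8M^2)$, then there are closed convex sets $B\supset Q_0\supset Q_1\supset\cdots$, all containing $0$, with $\operatorname{ex}(Q_j,Q_{j+1})\ge\delta_j$.*

*Proof.* 1. **Infinite dimension.** Part (a) holds because $\delta_j\le2$. For (b), take decreasing closed subspaces $X_j$ of codimension $j$ and put $Q_j=B\cap X_j$. By the Riesz lemma, all the excesses equal $1$.

From now on $n<\infty$, and we use the inner product of Theorem 2.

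2. **Proof of (a).** Let $W=B+B^\circ+D$. For nonzero $z\in W$, the set $W$ contains the double cone with vertices $\pm z$ and base $D\cap z^\perp$. The volume of this cone is at least $|z|V_n/n$. By (7), therefore,
$$|z|\le nM^n\le\rho:=(2M)^n\qquad(z\in W).$$
Consider the functions $\varphi_j(z)=\frac12\min_{y\in Q_j}|z-y|^2$. They increase with $j$, and $0\le\varphi_j\le2\rho^2$ on $W$.

Fix $j$ with $\delta_j>0$. There are $x\in Q_j$ and $u$ of dual norm one such that
$$\langle u,x-y\rangle\ge\delta_j\qquad(y\in Q_{j+1}).$$
Since $B\subset\rho D$, we have $|u|\ge1/\rho$. As $\delta_j\le2$, the cylinder
$$Z=\{x+\lambda u+w:\ \tfrac12\le\lambda\le1,\ w\perp u,\ |w|^2\le\delta_j/2\}$$
lies in $W$. For $z=x+\lambda u+w\in Z$ we have $\varphi_j(z)\le\frac12\lambda^2|u|^2+\delta_j/4$. On the other hand, for $y\in Q_{j+1}$,
$$\tfrac12|z-y|^2\ge\langle\lambda u,z-y\rangle-\tfrac12\lambda^2|u|^2\ge\tfrac12\lambda^2|u|^2+\delta_j/2 .$$
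Thus $\varphi_{j+1}-\varphi_j\ge\delta_j/4$ on $Z$, and
$$\int_W(\varphi_{j+1}-\varphi_j)\ge\frac{\delta_j}4\cdot\frac{|u|}2\,V_{n-1}\Big(\frac{\delta_j}2\Big)^{(n-1)/2}\ge\frac{V_{n-1}}{4\rho}\Big(\frac{\delta_j}2\Big)^p .$$
The sum of the left sides is at most $2\rho^2M^nV_n$. Hence
$$\sum_j(\delta_j/2)^p\le16\rho^3M^n=16(8M^4)^n\le(16M^4)^{2p},$$
which proves (a).

3. **Proof of (b).** Put $Q_0=B\cap B^\circ$. Suppose that $Q_j$ has been constructed, contains $0$, and has volume at least $\frac12M^{-n}V_n$. Let $x_j\in Q_j$ have the greatest Euclidean norm. The volume bound gives $|x_j|\ge1/(2M)$. Set
$$Q_{j+1}=\{y\in Q_j:\langle x_j,y\rangle\le|x_j|^2-\delta_j\}.$$
This set contains $0$. Since $x_j\in B^\circ$, we have $d(x_j,Q_{j+1})\ge\delta_j$.

A point $y\in Q_j\setminus Q_{j+1}$ satisfies $|y|\le|x_j|$, and therefore
$$|x_j|^2-\delta_j<\langle x_j,y\rangle\le|x_j|^2,\qquad |y-x_j|^2<2\delta_j .$$
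So the removed set lies in a cylinder of height at most $2M\delta_j$ and radius $\sqrt{2\delta_j}$. Its volume is at most $MV_{n-1}(2\delta_j)^p$. The total volume removed up to and including this step is at most
$$\frac{nM}2V_n(4M^2)^{-p}=\frac{n}{2^{n+2}}M^{-n}V_n\le\frac12M^{-n}V_n .$$
By (7), the induction continues. ■

### 3.2 Proof of Theorem 3

We take $C=2^{11}M^8$.

1. **The upper bound.** Put $\delta_j=\operatorname{ex}(S_{b_j},S_{b_{j+1}})$. For $j\ge1$ and $t\in[b_j,b_{j-1})$, inequality (4) gives
$$tK_f(t)\le2b_jK_f(b_j)\le4\delta_j .$$
Hence $\|K_f\|_{1,p}\le4\|\delta\|_{\ell_p}$. Part (a) follows from Lemma 4(a) after a translation and a dilation.

2. **Construction of the support functions.** Let $K$ be as in (b), and put $k=K(1):=\inf K$. Then $k\le p^{1/p}\|K\|_{1,p}\le2\|K\|_{1,p}$.

Now set $\delta_j=b_jK(b_{j+1})$. By (6) and a dilation of Lemma 4(b), there are $q_j\in\mathcal S$ such that
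$$q_0\ge q_1\ge\dots\ge0,\qquad\|q_0\|\le48M^2\|K\|_{1,p},\qquad\|q_j-q_{j+1}\|\ge\delta_j .$$
We shall construct nonnegative positively homogeneous functions $v_t$ on $X^*$, pointwise nonincreasing in $t$, and put
$$h_t(x^*)=q_0(x^*)+k\|x^*\|+\int_1^tv_s(x^*)\,ds .$$
The construction will ensure that $0\le h_t\in\mathcal S$ for $t>0$ and that $\|v_t\|=K(t)$ for $t\le1$.

For $t\ge1$, take $v_t(x^*)=k\|x^*\|$. Suppose that the construction has been carried out for $t\ge b=b_j$, and that
$$g:=h_b-bv_b\in\mathcal S,\qquad g\ge q_j.\tag{8}$$
This holds for $j=0$. Put $a=b/2$ and $w=g-q_{j+1}$, so that $w\ge0$ and $\|w\|\ge\delta_j$.

The function $\mu\mapsto\|v_b+\mu w\|$ is continuous and nondecreasing on $[0,1/b]$. It equals $K(b)$ at $0$ and is at least $\delta_j/b=K(a)$ at $1/b$. For $t\in[a,b)$, let $\mu(t)$ be the least $\mu$ at which it equals $K(t)$. Then $\mu(\cdot)$ is nonincreasing. Define
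$$v_t=v_b+\mu(t)w,\qquad m(t)=\int_t^b\mu(s)\,ds\in[0,1-t/b].$$
We obtain
$$h_t=h_b-(b-t)v_b-m(t)w=\frac tb\,h_b+\Big(1-\frac tb-m(t)\Big)g+m(t)\,q_{j+1}.$$
This is a convex combination of nonnegative elements of $\mathcal S$. Moreover, $\nu=m(a)+a\mu(a)$ belongs to $[0,1]$, and
$$h_a-av_a=g-\nu w=(1-\nu)g+\nu q_{j+1}.$$
So (8) holds for $j+1$, and the induction is complete.

3. **Construction of the function.** Let $S_t$ be the closed convex set with support function $h_t$, and put
$$f(x)=\inf\{t>0:x\in S_t\}.$$
Each function $t\mapsto h_t(x^*)$ is concave, continuous and nondecreasing. Hence $f$ is convex and $[f\le t]=S_t$ for $t>0$. It follows that $f$ is closed. Since $h_t\ge0$, we have $\min f=f(0)=0$. Also $\|h_1\|\le50M^2\|K\|_{1,p}$, which gives the required inclusion.

By (3) and the right continuity of $K$, for $0<t<1$,
$$K_f(t)=\sup_{\|x^*\|\le1}\ \sup_{t<s\le1}v_s(x^*)=\sup_{t<s\le1}K(s)=K(t).$$
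Finally, $v_t\ge v_1$ implies $S_t+k\eta B\subset S_{t+\eta}$ for all $t,\eta>0$. So $f$ is Lipschitz if $k>0$. ■

### 3.3 The Integral Estimate and Smooth Functions

Let $|\nabla f|$ denote the slope of $f$. The integrand in [9, Proposition 19.11] is
$$\kappa_f(t)=\lim_{\varepsilon\to0}\ \sup\{1/|\nabla f|(x):|f(x)-t|<\varepsilon\},$$
where we take $\sup\emptyset=0$. By [9, Theorem 19.6 and Proposition 19.12], $K_f(t)$ is the supremum of $1/|\nabla f|$ over $[t<f<\infty]$.

Redefining $f$ as $\infty$ outside $[f\le t+\eta]$ changes neither $K_f(t)$, by (3), nor the slopes on that set. So the same supremum is obtained over $[t<f\le t+\eta]$, for any $\eta>0$. Consequently $\kappa_f(t)=K_f(t-)$, and $\kappa_f=K_f$ outside a countable set. This explains the form of (2).

**Corollary 5.** *Let $0<\alpha\le1/e$ and $L=\log(1/\alpha)$. The supremum of $\int_\alpha^1\kappa_f$ over all $f$ satisfying* (A) *with $R=1$ lies between*
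$$(2C)^{-1}L^{(n-1)/(n+1)}\quad\text{and}\quad CL^{(n-1)/(n+1)}.$$
*For $n=\infty$ the exponent is $1$.*

*Proof.* Hölder's inequality gives $\int_\alpha^1K_f\le\|K_f\|_{1,p}L^{1-1/p}$, and the upper bound follows.

The profile $K(t)=1/\max\{t,\alpha\}$ has $\int_\alpha^1K=L$ and $\|K\|_{1,p}\le2L^{1/p}$. Realize it by Theorem 3(b), and replace $f(x)$ by $f(2CL^{1/p}x)$. ■

For another example, let $n<\infty$ and $0\le\gamma\le1$. The profile $t^{-1}(\log(e/t))^{-\gamma}$ is realized under (A) if and only if $\gamma>2/(n+1)$.

No degree of smoothness improves the integrability of $K_f$.

**Proposition 6.** *Let $n<\infty$, and let $K$ be a profile with $\|K\|_{1,p}<\infty$. There is a convex $g\in C^\infty(X)$ with bounded sublevel sets such that $\min g=0$ and $K_g\ge K$ on $(0,1)$.*

*Proof.* All indices below are at least $3$. Put $r_i=i^{-2}$ and $\gamma_i=r_i+16b_i^2K(b_{i+1}^2)$. By (6), $\gamma\in\ell_p$. Consider the profile
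$$\widetilde K(t)=1+\sum_{i:\ t<8b_i}\gamma_i/b_i .$$
On $[4b_j,8b_j)$ we have $t\widetilde K(t)\le8b_j+8\sum_{i\le j}2^{i-j}\gamma_i$. These bounds form an $\ell_p$ sequence, so Theorem 3 gives a Lipschitz convex $f$ with $\min f=0$, bounded sublevel sets $S_t$, and $K_f=\widetilde K$. By (4),
$$\operatorname{ex}(S_{4b_i},S_{2b_i})\ge2b_i\widetilde K(4b_i)\ge2\gamma_i .$$

Let $\psi_i$ be the convolution of the convex function
$$x\mapsto\Big(\min_{\|z\|\le r_i}f(x+z)-b_i\Big)^+$$
with a standard nonnegative mollifier supported in $r_iB$. Then $0\le\psi_i\le(f-b_i)^+$, and $\psi_i>b_i$ outside $S_{2b_i}+2r_iB$. The derivatives of $\psi_i$ of order $k\ge1$ are bounded by $c_kr_i^{1-k}$, with $c_k$ independent of $i$.

Thus $g=\sum b_i\psi_i$ is convex and $C^\infty$, and $0\le g\le f\sum_{b_i<f}b_i\le2f^2$. We obtain
$$S_{4b_i}\subset[g\le32b_i^2],\qquad[g\le b_i^2]\subset S_{2b_i}+2r_iB .$$
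In particular, $g$ has bounded sublevel sets. By (4),
$$31b_i^2K_g(b_i^2)\ge2\gamma_i-2r_i=32b_i^2K(b_{i+1}^2).$$
By monotonicity, $K_g\ge K$ on $(0,1/64]$. Since $K_g(1)>0$, replacing $g(x)$ by $g(x/\lambda)$ with large $\lambda$ extends the inequality to $(0,1)$. ■

### 3.4 Comments

The slope formula for $K_f$ and its monotonicity go back to Zălinescu and to Azé and Corvellec; see [2, 9]. Integrability of $K_f$ near the minimal value is a form of the Kurdyka–Łojasiewicz property. The closest earlier results are the planar counterexamples to this property: of class $C^2$ in [4], and of class $C^k$, for any finite $k$, in Bolte and Pauwels [5]. Both start from nested sets whose successive Hausdorff distances are not summable.

The use of nested sets is taken from those papers. So is interpolation by Minkowski combinations, which they trace to de Finetti, Fenchel, Kannai and Torralba. Their constructions prescribe the sets and choose the levels afterwards. Here the levels and the error bounds are prescribed, and (8) keeps the sets convex.

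Step 2 of Lemma 4 adapts an idea from polytopal approximation, due to Dudley [7] and Bronshtein and Ivanov [6]: on an outer parallel body, a cap of depth $\delta$ has radius at least of order $\sqrt\delta$. For approximation estimates whose constants are only exponential in the dimension, see [11].

## 4 Convex Set-Valued Mappings

### 4.1 An Integrated Robinson–Ursescu Estimate

Let $n<\infty$, and let $Y$ be a normed space of finite dimension $m\ge1$. Let $F:X\rightrightarrows Y$ have compact convex graph, and suppose that $\Omega=\operatorname{int}F(X)$ is nonempty. The modulus $\operatorname{reg}F(x|y)$ is the infimum of the $\lambda$ such that $d(x',F^{-1}(y'))\le\lambda\, d(y',F(x'))$ for all $(x',y')$ near $(x,y)$. Put
$$\rho_F(y)=\sup_{x\in F^{-1}(y)}\operatorname{reg}F(x|y),\qquad
\pi_F(\lambda)=\frac{\operatorname{vol}\{y\in\Omega:\rho_F(y)>\lambda\}}{\operatorname{vol}\Omega}.$$
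The modulus is upper semicontinuous on the compact graph, so $\rho_F$ is upper semicontinuous and hence measurable.

If $\operatorname{dom}F$ lies in a ball of radius $R$, the estimate of [9, Sect. 19.4.1] gives $\rho_F(y)\le2R/d(y,\partial\Omega)$. It yields only boundedness of $\lambda\pi_F(\lambda)$. The next theorem gives the sharp conclusion.

**Theorem 7.** (a) *If $\operatorname{dom}F$ lies in a ball of radius $R$ and $F(X)$ contains a ball of radius $r$, then*
$$\Big(\int_0^\infty(\lambda\pi_F(\lambda))^p\frac{d\lambda}\lambda\Big)^{1/p}\le(C+2)\frac{mR}r .$$

(b) *For every profile $K$ with $\|K\|_{1,p}<\infty$ there is an $F$ with compact convex graph such that $F(X)$ is the unit ball of $Y$, $\operatorname{dom}F\subset Cm^{-1}\|K\|_{1,p}B$, and*
$$\pi_F(\lambda)\ge\tfrac12\operatorname{mes}\{K>\lambda\}\qquad(\lambda>0).$$

By (5), part (b) shows that (a) is attained up to an absolute factor for every such pair $X,Y$. It also shows that the mean of $\rho_F$ can be infinite whenever $n\ge2$.

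*Proof.* 1. **Reduction to rays.** We may center both balls at the origin. Let $h(y,x^*)$ be the support function of $F^{-1}(y)$. For $\|x^*\|\le1$ it is concave in $y$ and bounded by $R$ in absolute value. It is also $R$-Lipschitz in $x^*$, and so jointly continuous for $y\in\Omega$.

Let $\Gamma(y)$ be the supremum of the norms of the supergradients of $h(\cdot,x^*)$ at $y$, over $\|x^*\|\le1$. By compactness, $\Gamma$ is upper semicontinuous on $\Omega$. For any $\lambda>\Gamma(y)$, the mapping $F^{-1}$ is therefore $\lambda$-Lipschitz near $y$ in the Hausdorff metric. The regularity modulus of $F$ equals the Aubin modulus of $F^{-1}$ [9, Theorem 19.2], so $\rho_F\le\Gamma$.

For $\omega\in\partial\Omega$, define
$$f_\omega(x)=\inf\{s\in[0,1]:(1-s)\omega\in F(x)\}.$$
This function satisfies (A). Let $y=(1-t)\omega$ with $0<t<1$, and let $\xi$ be a supergradient of $h(\cdot,x^*)$ at $y$, where $\|x^*\|\le1$. Put $\sigma=-\langle\xi,\omega\rangle$. Applying the supergradient inequality at all points of norm at most $r$ gives
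$$r\|\xi\|\le2R+(1-t)\sigma .$$

The number $\sigma$ is a supergradient at $t$ of the concave function $s\mapsto h((1-s)\omega,x^*)$. If $\sigma>0$, this function increases on $[0,t]$, and so coincides there with the support function of $[f_\omega\le s]$ at $x^*$. By (3), $\sigma\le K_{f_\omega}(t-)$. The same inequality is trivial if $\sigma\le0$. Hence
$$\rho_F((1-t)\omega)\le r^{-1}\big(2R+K_{f_\omega}(t-)\big).\tag{9}$$

2. **Averaging.** Put $\pi_\omega(\lambda)=\operatorname{mes}\{t\in(0,1):\rho_F((1-t)\omega)>\lambda\}$. By (5), (9) and Theorem 3, the norm of $\lambda\pi_\omega(\lambda)$ in $L^p(d\lambda/\lambda)$ is at most $(C+2)R/r$.

If $y=(1-t)\omega$ is uniformly distributed on $\Omega$, then $t$ and $\omega$ are independent, and $t$ has density $m(1-t)^{m-1}\le m$. Thus $\pi_F\le m\,\mathbb E\,\pi_\omega$. Minkowski's inequality proves (a).

3. **Proof of (b).** Apply Theorem 3(b) to $K/m$, and set
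$$F(x)=\big\{y:f(x)\le\min\{1,m(1-\|y\|)\}\big\}.$$
The graph, domain and range are as required.

Suppose that $t=m(1-\|y\|)\in(0,1)$. Given $\|x^*\|\le1$, choose $x\in S_t$ with $\langle x^*,x\rangle=h_t(x^*)$. Moving $y$ radially outward by a small distance $\eta/m$ replaces its inverse image by $S_{t-\eta}$, and
$$d(x,S_{t-\eta})\ge h_t(x^*)-h_{t-\eta}(x^*)\ge\eta\,\partial_t^+h_t(x^*).$$
Hence $\rho_F(y)\ge mK_f(t)=K(t)$. It remains to note that, for $0\le\tau\le1$, the proportion of the unit ball on which $m(1-\|y\|)<\tau$ is $1-(1-\tau/m)^m\ge\tau/2$. ■

### 4.2 Comments

Exact formulas for the modulus at a given point of the graph are presented in [9, Sect. 19.4.2], following Ioffe and Sekiguchi. Theorem 7 answers a different question: how large the set of right-hand sides with a large modulus can be. Its exponent depends only on $\dim X$, while $\dim Y$ enters as a linear factor.

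## 5 Systems of Linear Inequalities

### 5.1 The Mean Hoffman Constant

Let $X=\ell_\infty^n$, and let $f$ be a maximum of at most $N$ affine functions. Then $K_f(t)$ is the best constant in Hoffman's estimate [8] for the linear system $f(x)\le t$, with the residual measured in the maximum norm. Let $E(N,n)$ be the supremum of $\int_0^1K_f$ over all such $f$ satisfying (A) with $R=1$.

By (1), $K_f\le4$ at half of the levels. Its mean can nevertheless be exponential in $n$ when $N=O(n)$.

**Theorem 8.** *There is an absolute constant $C_1$ such that for $n\ge14$ and $N\ge C_1n$*
$$(N/n)^{n/126}\le E(N,n)\le2\binom N{n+1}\le(N/n)^{2n}.$$

The construction reuses one subsystem at many widely separated scales of $t$. The next lemma supplies the maps that link these uses. Vectors and matrices are ordered entrywise, $\mathbf 1$ is a vector of ones, and $U=[0,2]^6$.

**Lemma 9.** *Let $\ell\ge2$ be an integer, $q=\ell^5$ and $\Lambda=4\cdot270^2\ell^4$. There are invertible affine maps $A_rx=L_rx-c_r$ of $\mathbb R^6$, $r=1,\dots,q$, such that $L_r\ge0$, $c_r\ge0$, $L_r\mathbf 1\le\Lambda\mathbf 1$, and*
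$$A_sx\in U\quad\Longrightarrow\quad x\in U\ \text{ and }\ A_rx\le0\ \text{ for all }r\ne s .$$

*Proof.* Put $G=270\ell^2$. Let $a_1,\dots,a_q$ be the Euclidean unit vectors with positive last coordinate whose first five coordinates belong to $\{i/(3\ell):1\le i\le\ell\}$. All their coordinates lie in $[1/(3\ell),1]$, and $\langle a_r,\mathbf 1\rangle\le3$. For $r\ne s$,
$$\langle a_r,a_s-a_r\rangle=-\tfrac12|a_r-a_s|^2\le-15/G .$$
Define
$$A_rx=G(x-a_r)+G^2\langle a_r,x-a_r\rangle\mathbf 1 .$$
The sign conditions and the bound $L_r\mathbf 1\le4G^2\mathbf 1$ are immediate. The eigenvalues of $L_r$ are $G$ and $G+G^2\langle a_r,\mathbf 1\rangle$, so it is invertible.

Suppose that $v=A_sx\in U$, and put $\xi=x-a_s$. Then
$$0\le\big(G+G^2\langle a_s,\mathbf 1\rangle\big)\langle a_s,\xi\rangle=\langle a_s,v\rangle\le2\langle a_s,\mathbf 1\rangle .$$
So $G^2|\langle a_s,\xi\rangle|\le2$, whence $\|\xi\|_\infty\le4/G$ and $x\in U$. For $r\ne s$ it follows that $\langle a_r,x-a_r\rangle\le-15/G+12/G$. Hence $A_rx\le(2G-3G)\mathbf 1\le0$. ■

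*Proof of Theorem 8.* 1. **The upper bound.** The epigraph of $f$ contains no line and has at most $\binom N{n+1}$ vertices. The lowest has height at most $0$.

Every breakpoint of $t\mapsto h_t(x^*)$ is the height of a vertex of the image of the epigraph under $(x,t)\mapsto(\langle x^*,x\rangle,t)$. It is therefore the height of a vertex of the epigraph. By (3), these heights divide $(0,1)$ into at most $\binom N{n+1}$ intervals on which $K_f$ is constant. By the first inequality in (4), each interval contributes at most $2$ to the integral. Finally, $2\binom N{n+1}\le2(eN/n)^{n+1}\le(N/n)^{2n}$ when $C_1$ is large.

2. **The inductive statement.** Consider systems
$$Hx+Jz\le tu+w,\qquad H\ge0,\quad u\ge0,\quad w\ge0,\tag{10}$$
where $x\in\mathbb R^6$ and $z$ is a vector of auxiliary variables. Let $P_t$ be the set of $x$ for which (10) has a solution $z$. If $x\in P_t$ and $x'\le x$, then $x'\in P_t$. The set $\{(x,t):x\in P_t\}$ is a polyhedron and hence closed.

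Call $[\theta',\theta]\subset(0,1)$ a *$\delta$-interval* if there is an $x\in U$ with
$$x\in P_\theta,\qquad x-\delta\mathbf 1\notin P_{\theta'}.\tag{11}$$
The system $x_1\le t$ has the $\frac14$-interval $[\frac18,\frac12]$, with $x=\frac12\mathbf 1$.

We claim that a system with $k$ disjoint $\delta$-intervals can be replaced by one with $qk$ disjoint $(\delta/\Lambda)$-intervals, at the cost of $8$ more variables and $8q$ more inequalities.

3. **The inductive step.** Take $\eta>0$ smaller than all endpoints of the given intervals. Introduce auxiliary variables $y\in\mathbb R^6$ and $\tau,\lambda\in\mathbb R$, and consider the following system, in which $r=1,\dots,q$:
$$\begin{gathered}
Hy+Jz\le\tau u+\lambda w,\qquad \eta^{2r}A_rx\le y,\\
\lambda\le\eta^{2r}+t\eta^{1-2r},\qquad\tau\le\eta^{2r+1}+t\eta^{-2r}.
\end{gathered}\tag{12}$$
By Lemma 9, it again has the form (10). Denote its sets by $P'_t$.

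As $[\theta',\theta]$ runs through the given intervals and $s=1,\dots,q$, the intervals $[\theta'\eta^{4s},\theta\eta^{4s}]$ are disjoint. Fix one of them, take $x$ from (11), and put $x'=A_s^{-1}x\in U$.

We first show that $x'\in P'_{\theta\eta^{4s}}$. Let $z_0$ solve (10) for $(x,\theta)$, and take
$$(y,z,\tau,\lambda)=\eta^{2s}(x,z_0,\theta,1).$$
The first group of inequalities in (12) holds by homogeneity. The second holds because $A_sx'=x\ge0$ and $A_rx'\le0$ for $r\ne s$. In the bound on $\lambda$, the first term suffices for $r\le s$, and the second suffices for $r>s$ because $\eta<\theta$. In the bound on $\tau$, the first term suffices for $r<s$ and the second for $r\ge s$.

Next, suppose that $x'-(\delta/\Lambda)\mathbf 1\in P'_{\theta'\eta^{4s}}$. The inequalities with $r=s$ give
$$y\ge\eta^{2s}(x-\delta\mathbf 1),\qquad\lambda\le\eta^{2s}(1+\theta'\eta),\qquad\tau\le\eta^{2s}(\theta'+\eta).$$
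Since $H,u,w\ge0$, the first group in (12) implies
$$\frac{x-\delta\mathbf 1}{1+\theta'\eta}\in P_{(\theta'+\eta)/(1+\theta'\eta)} .$$
By (11) and closedness, this is false for all small $\eta$. There are only finitely many intervals, so one $\eta$ serves for all of them. This proves the claim.

4. **Completion of the proof.** Take $m=\lfloor(n-6)/8\rfloor\ge n/21$ and $\ell=\lfloor(N/(2n))^{1/5}\rfloor$. After $m$ steps we have a system (10) with $1+8qm$ inequalities and $q^m$ disjoint $\delta$-intervals, where $\delta=\Lambda^{-m}/4$. Add unused variables so that $(x,z)\in\mathbb R^n$.

Replace $u$ by $u+\varepsilon\mathbf 1$. The set of $(x,t,\varepsilon t)$ for which the resulting system is solvable lies in, and is described by, the closed polyhedron
$$\{(x,t,\zeta):Hx+Jz\le tu+\zeta\mathbf 1+w\text{ for some }z\}.$$
So the finitely many relations (11) persist for small $\varepsilon>0$, and we may assume that all $u_i>0$. Rescaling $z$, we may also assume that each inclusion $x\in P_\theta$ in (11) is realized with $\|z\|_\infty\le2$. Put
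$$f(x,z)=\max\Big\{\max_i\frac{(Hx+Jz-w)_i}{u_i},\ \|(x,z)\|_\infty-2\Big\}.$$
Then $f(0)\le0$ and $[f\le1]\subset3B$. The number of affine functions used is $1+8qm+2n\le2qn\le N$.

For each of our intervals, the corresponding $(x,z)$ lies in $[f\le\theta]$. Its distance from $[f\le\theta']$ is at least $\delta$. Otherwise $P_{\theta'}$ would contain a point above $x-\delta\mathbf 1$, contrary to (11). By (4), $\int_0^1K_f\ge q^m\delta$. Passing to $f(3\,\cdot)$, we get
$$E(N,n)\ge\frac1{12}\Big(\frac q\Lambda\Big)^m=\frac1{12}\Big(\frac{\ell}{4\cdot270^2}\Big)^m\ge(N/n)^{m/6}\ge(N/n)^{n/126},$$
provided $C_1$ is large enough. ■

### 5.2 Comments

The recursion with widely separated scales is inspired by the linear programs of Allamigeon, Benchimol, Gaubert and Joswig [1], whose central paths have exponential total curvature. The reuse of one subsystem through auxiliary variables is in the spirit of Ben-Tal and Nemirovski [3]. The quantity bounded here is different from theirs: it is the Hausdorff length of a family of nested polytopes inside the unit cube.

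Theorem 8 determines $\log E(N,n)$ only up to a constant factor, and I have not tried to optimize the exponent $1/126$. The coefficients in the construction are unrestricted, so the lower bound concerns the numbers of variables and inequalities and not the bit size of the data.
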